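Claude

*Autonomous unpublished manuscript*

モジュラ対を保つ劣モジュラ関数のスケーリングに対する二重指数下界

梗概: $n$ 元集合上の整数値劣モジュラ関数を，モジュラ対を保ったまま偶数値に丸めるとき，最悪の誤差が $2^{\Theta(2^n)}$ であることを示す．

# A Doubly Exponential Lower Bound for Submodular Scaling That Preserves Modular Pairs

**Abstract:** Iwata's scaling scheme rounds an integer submodular function on $n$ elements to an even-valued one with error $\mathrm O(n^2)$, by a perturbation that destroys all modular pairs. We show that the worst-case error is $2^{\Theta(2^n)}$ if the modular pairs have to remain modular. The lower bound persists if the elementary modular pairs may acquire a sufficiently small constant slack on average. The construction also shows, for $n\ge18$, that every ratio of two positive integers up to $2^{2^{n-17}}$ is the ratio of two singleton values of an extreme polymatroid rank function on $n$ elements.

## 1 Introduction

The submodular flow problem of Edmonds–Giles [3] replaces the fixed demands of a network by the base polyhedron of a submodular function $f:2^V\to\mathbf Z$. Capacity scaling, which goes back to Edmonds–Karp [4], was carried over to this problem by Iwata [9]. The obstacle is that rounding can violate the submodular inequality at a *modular pair*, i.e., a pair of incomparable sets for which it holds with equality. Iwata's remedy is to work with

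$$f_\Delta(X)=\Delta\lfloor f(X)/\Delta\rfloor+\Delta\,|X|\cdot|V-X|\qquad(\Delta=1,2,4,\ldots).$$

This function is strictly submodular and differs from $f$ by $\mathrm O(n^2\Delta)$, where $n=|V|$. The same perturbation reappears in the algorithms of Fleischer–Iwata–McCormick [5] and Iwata–Fleischer–Fujishige [10]. Harks [8] has recently used a similar rounding for congestion games.

Ordinary network flows need no such remedy. If $f$ is the cut function of a network on $V$ with $m$ arcs, rounding down the capacities gives $f=g+h$, where $g$ has values in $\Delta\mathbf Z$, $0\le h\le m\Delta$, and both $g$ and $h$ are submodular. Every modular pair of $f$ is then modular for $g$. One may therefore ask whether a better rounding rule could preserve the modular pairs, and hence the degenerate faces of the base polyhedron, for all submodular functions. Any rule with a submodular remainder has to preserve them. So does any randomized rule that returns a submodular function with expectation $f$.

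This paper determines the price of preserving modular pairs. For $\Delta=2$ and $n\ge8$, the worst-case error $\rho(n)$ of the best such rule satisfies

$$\tfrac1{12}\,3^{2^{n-7}}\le\rho(n)\le2^{2^n}.$$

A doubly exponential error remains necessary if the elementary modular pairs are allowed a small constant slack on average, whereas $f_2$ gives each of them a slack of at most $6$. In this sense the strength of Iwata's perturbation is optimal up to a constant factor. We also show that his algorithm ceases to be polynomial under any rule that preserves modular pairs.

The question is related to the extreme rays of the cone of submodular functions, whose study was initiated by Edmonds [2]. Loho–Padrol–Poullot [12] construct at least $2^{2^{n-2}}$ rays for large $n$. This count does not force large values, since there are $2^{2^n}$ set functions with values in $\{0,1\}$. Csirmaz [1] bounds the ratio of singleton values of suitably reduced submodular functions by $2^{2^n}$, and conjectures that the true growth is significantly smaller. We show that every positive fraction with $2^{n-17}$-bit numerator and denominator is such a ratio, for a function that has no nontrivial decomposition at all. We know of no doubly exponential lower bound of this kind in the literature.

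Our construction places one small polymatroid at each vertex of a cube and ties consecutive ones together along a Gray code. Gluing two suitably dilated base polyhedra along a new element is the basic step of [12]. The additional point here is that $\Omega(2^n)$ such gluings can be put in series, with a constant fraction of the polymatroids each multiplying a length by three.

## 2 Scaling without Perturbation

For $f:2^V\to\mathbf R$, put $\|f\|=\max_X|f(X)|$, $f(v)=f(\{v\})$, and $f(v\mid X)=f(X+v)-f(X)$. A *square* $(X;u,v)$ consists of a set $X$ and two distinct elements $u,v\notin X$, taken in either order. Its *slack* is

$$f(X+u)+f(X+v)-f(X)-f(X+u+v)=f(v\mid X)-f(v\mid X+u).$$

The function $f$ is submodular if and only if all slacks are nonnegative. A square of slack zero is *tight*; these are the elementary modular pairs. See Fujishige [7] for basic facts on submodular functions and the base polyhedron $\mathrm B(f)$.

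We say that $g:2^V\to\mathbf R$ *respects* a submodular function $f$ if every tight square of $f$ is tight for $g$. The difference of the two sides of any submodular inequality telescopes into a sum of slacks. Hence $g$ respects $f$ exactly when every modular pair of $f$ is modular for $g$. In that case, for $X\subseteq X'\subseteq V-v$,

$$f(v\mid X)=f(v\mid X')\quad\Longrightarrow\quad g(v\mid X)=g(v\mid X').\tag{1}$$

If $g$ and $f-g$ are both submodular, then $g$ respects $f$, because their slacks are nonnegative and add up to those of $f$.

Let $\mathcal F_n$ be the set of nonnegative integer submodular functions on $V$ with $f(\emptyset)=f(V)=0$. This is the normalization of [9]. A function is *even* if all its values are even integers. We define

$$\rho(n)=\sup_{f\in\mathcal F_n}\ \min\{\|g-f\|\mid g\in\mathcal F_n,\ g\text{ is even and respects }f\}.$$

The upper bound $\rho(n)\le2^{2^n}$ comes from a standard determinant estimate.

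LEMMA 1. *For $f\in\mathcal F_n$ and a positive integer $\Delta$, there is $g\in\mathcal F_n$ with values in $\Delta\mathbf Z$ such that $f-g$ is submodular and $\|f-g\|\le2^{2^n-1}\Delta$.*

*Proof.* The nonnegative real submodular functions vanishing at $\emptyset$ and $V$ form a pointed cone. Each extreme ray is determined by $2^n-1$ independent equations, each setting a value or a slack to zero. Slacks vanish on the $(n+1)$-dimensional space of modular functions, so at most $2^n-n-1$ equations are of the second kind. Their coefficient vectors have Euclidean norm $2$. By Cramer's rule and Hadamard's inequality, the ray has an integer generator with values at most $2^{2^n-n-1}$.

By Carathéodory's theorem, $f=\sum_i\lambda_ig_i$ with $\lambda_i\ge0$ and at most $2^n$ such generators $g_i$. Take $g=\sum_i\Delta\lfloor\lambda_i/\Delta\rfloor g_i$. ∎

For the lower bound we keep track of the *widths*

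$$w_g(v)=g(v\mid\emptyset)-g(v\mid V-v)\qquad(v\in V).$$

If $g$ is submodular and $g(\emptyset)=0$, then $w_g(v)$ is the length of the projection of $\mathrm B(g)$ to the coordinate $v$. Adding a modular function changes neither slacks nor widths. By such an addition, any function can be made *standard*, which means $g(\emptyset)=0$ and $g(v\mid V-v)=0$ for every $v$. A standard function has $w_g(v)=g(v)$. A standard submodular function is monotone, and hence a polymatroid rank function. We use the same terms for other ground sets.

Let $h$ be a standard submodular function on a set $W$. We call $I\subseteq Y$ a *frame* of $Y\subseteq W$ if

$$h(Y)=h(I)=\sum_{v\in I}h(v).$$

LEMMA 2. *If $g$ respects $h$, then $\sum_{v\in I}w_g(v)$ has the same value for all frames $I$ of a set $Y$.*

*Proof.* We may assume that $g$ is standard. Build $Y$ one element at a time, starting with the elements of $I$. The increment of $h$ at $v\in I$ is at most $h(v)$, and these increments sum to $\sum_{v\in I}h(v)$. Each therefore equals $h(v\mid\emptyset)$. The remaining increments are nonnegative and sum to zero, so each equals $h(v\mid W-v)$. By (1), the corresponding increments of $g$ are $w_g(v)$ and $0$, respectively. Thus $\sum_{v\in I}w_g(v)=g(Y)$. ∎

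## 3 A Chain of Polymatroids

Let $E=\{e_1,\ldots,e_k\}$ with $k\ge3$, and put $J=2^k-1$. For a nonempty $S\subseteq E$, let $i(S)$ be the least index of an element of $S$. The reflected Gray code lists all subsets of $E$ as $S_0=\emptyset,S_1,\ldots,S_J=\{e_k\}$ by the following rule (Knuth [11, §7.2.1.1]). The set $S_j$ is obtained from $S=S_{j-1}$ by switching the membership of $e_1$ if $j$ is odd, and that of $e_{i(S)+1}$ if $j$ is even.

We call $\{S_{j-1},S_j\}$ the $j$-th *step*. It is of type 1 for odd $j$ and of type 2 for even $j$. Every set lies in one step of type 1, and every set other than $S_0,S_J$ lies in one step of type 2. A step of type 2 does not change $i(S)$. Hence the steps of type 1 are all the pairs $\{S,S\triangle\{e_1\}\}$, and those of type 2 are all the pairs $\{S,S\triangle\{e_{i(S)+1}\}\}$ with $S\ne S_0,S_J$.

An index $j$ with $0<j<J$ is a *valley* if $S_j$ is contained in both $S_{j-1}$ and $S_{j+1}$.

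LEMMA 3. *There are $2^{k-2}-1$ valleys. For $p=1,2$, there is a nondecreasing function $\mu_p:2^E\to\{0,1,\ldots,2k\}$ such that, for $e\notin S$, the equality $\mu_p(S+e)=\mu_p(S)$ holds exactly when $\{S,S+e\}$ is a step of type $p$.*

*Proof.* A set $S$ sits at a valley exactly when it is nonempty, $2\le i(S)\le k-1$, and $e_{i(S)+1}\notin S$. There are $\sum_{i=2}^{k-1}2^{k-i-1}=2^{k-2}-1$ such sets.

The function $\mu_1(S)=|S\setminus\{e_1\}|$ is as required. Put $\mu_2(\emptyset)=0$ and

$$\mu_2(S)=|S\setminus\{e_{i(S)+1}\}|+k+1-i(S)\qquad(S\ne\emptyset),$$

where nothing is removed if $i(S)=k$. This is positive. Add an element $e_l$ to a nonempty set $S$. The value is unchanged if $l=i(S)+1$, and grows by one if $l>i(S)+1$. If $l<i(S)$, the new value is at least $|S|+k+2-i(S)>\mu_2(S)$. ∎

In the language of Forman's discrete Morse theory [6], the Gray code is thus a union of two acyclic matchings. This allows us to create tight squares along the code while keeping the other edges of the cube slack.

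Let $W$ be a nonempty set disjoint from $E$, with pairwise disjoint subsets $P_1,P_2,Z$. The elements of $P_p$ are the *ports* of the steps of type $p$. Attach to each $S_j$ an integer standard submodular function $h_j$ on $W$. The sequence $h_0,\ldots,h_J$ is *admissible* if it satisfies the following conditions.

**(A1)** If $h$ and $h'$ are attached to the smaller and the larger set of a step, respectively, and $v$ is a port of this step, then $h(v)=h'(v)$ and $h(v\mid Y)\ge h'(v\mid Y)$ for every $Y\subseteq W-v$.

**(A2)** $h_j(z)=0$ for every $z\in Z$ and $j\ge1$.

Let $T$ be a positive integer bounding all the $h_j$. Put $m_v=\mu_p$ for $v\in P_p$, $m_v=0$ for $v\in Z$, and $m_v(S)=|S|$ for the other $v\in W$. On $V=E\cup W$ define

$$f(S_j\cup Y)=h_j(Y)-2T\sum_{v\in Y}m_v(S_j)-5k|W|T\,|S_j|^2\qquad(Y\subseteq W).\tag{2}$$

The $j$-th *layer* of a function $g$ on $2^V$ is $g_j(Y)=g(S_j\cup Y)$. The $j$-th layer of $f$ differs from $h_j$ by a modular function.

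LEMMA 4. *For an admissible sequence, the function $f$ in (2) is submodular. If $g$ respects $f$, then $g_j$ respects $h_j$ for every $j$, and*

$$w_{g_{j-1}}(v)=w_{g_j}(v)\qquad(v\text{: a port of the }j\text{-th step}),\tag{3}$$

$$w_g(z)=w_{g_0}(z)\qquad(z\in Z).\tag{4}$$

*Proof.* We examine the three kinds of squares. A square with both elements in $W$ has the slack of the corresponding square of some $h_j$. This slack is nonnegative, and the assertion on $g_j$ follows.

Suppose both elements are in $E$. The sum of the first two terms of (2) ranges in an interval of length $T+4k|W|T$, so it contributes at least $-2(T+4k|W|T)$ to the slack. The last term contributes $10k|W|T$. The slack is therefore positive.

Finally consider $(S\cup Y;v,e)$ with $v\in W$ and $e\in E$. If $h$ and $h'$ are attached to $S$ and $S+e$, its slack is

$$h(v\mid Y)-h'(v\mid Y)+2T\{m_v(S+e)-m_v(S)\}.$$

This is at least $T$ when $m_v(S+e)>m_v(S)$. Otherwise, by Lemma 3, either $\{S,S+e\}$ is a step with port $v$, or $v\in Z$. In the first case the slack is nonnegative by (A1). In the second case it is nonnegative because $h'(v\mid Y)=0$ by (A2). Hence $f$ is submodular.

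For a step $\{S,S+e\}$ with port $v$, the squares with $Y=\emptyset$ and $Y=W-v$ are tight. The difference of the two sides of (3) is, up to sign, the difference of the slacks of $g$ on these two squares. This proves (3). For $z\in Z$ we have $f(z\mid W-z)=0=f(z\mid V-z)$, and (4) follows from (1). ∎

## 4 Lower Bounds for Scaling

We use three standard submodular functions on $R=\{1,2,3,4,5\}$. The first is $\sigma(Y)=\min\{1,|Y|\}$. The other two are given, for $v=1,2$, by

$$r_v(Y)=\begin{cases}3&(v\in Y)\\ \min\{3,|Y|\}&(v\notin Y).\end{cases}$$

Each of them is the minimum of a constant and a nonnegative modular function with nonnegative coefficients, and so is submodular. For $\sigma$, both $\{1\}$ and $\{2\}$ are frames of $R$. For $r_v$, the set $\{v\}$ and the four triples in $R-v$ are frames of $R$. Comparing the triples in Lemma 2 shows that the four elements of $R-v$ have equal widths. We obtain

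$$w_g(1)=w_g(2)\ \text{ if }g\text{ respects }\sigma,\qquad w_g(v)=3w_g(3-v)\ \text{ if }g\text{ respects }r_v.\tag{5}$$

THEOREM 5. *Let $n\ge8$ and $1\le L<2^{n-7}$ be integers. There is $f\in\mathcal F_n$ with $\|f\|=\mathrm O(n^33^L)$ such that every even function $g$ respecting $f$ satisfies $\|g-f\|\ge3^L/4$. In particular,*

$$\tfrac1{12}\,3^{2^{n-7}}\le\rho(n)\le2^{2^n}.$$

*Proof.* Take $k=n-5$, $W=R$, $P_1=\{1\}$, $P_2=\{2\}$, and $Z=\emptyset$. Let $v_j$ be the port of the $j$-th step. Select $L$ valleys $j_1<\cdots<j_L$, which is possible by Lemma 3, and let $\ell(j)$ be the number of selected valleys less than $j$. Put

$$h_j=\begin{cases}3^{\ell(j)}r_{v_{j+1}}&(j\text{ is selected})\\ 3^{\ell(j)}\sigma&(\text{otherwise}).\end{cases}$$

Then $h_{j-1}(v_j)=h_j(v_j)=3^{\ell(j)}$. The larger set of a step is never at a valley, so it carries a multiple of $\sigma$, whose increments vanish at nonempty sets. Thus the sequence is admissible, with $T=3^L$.

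The function (2) has norm $\mathrm O(n^3T)$. Subtracting one of its integer bases gives a function $f\in\mathcal F_n$. This changes no slack or width. It at most triples the norm, because a base $x$ of a function $h$ satisfies $h(V)-h(V-X)\le x(X)\le h(X)$.

For $1\le j\le J$ put $\tau_j(g)=w_{g_j}(v_j)$. This is a signed sum of four values of $g$, and $\tau_j(f)=3^{\ell(j)}$. Let $c_j=3$ if $j$ is selected and $c_j=1$ otherwise. If $g$ respects $f$, then (3) and (5) give

$$\tau_{j+1}(g)=w_{g_j}(v_{j+1})=c_j\tau_j(g)\qquad(1\le j<J).$$

Consequently

$$\tau_J(g)-\tau_J(f)=3^L\{\tau_1(g)-1\}.$$

If $g$ is even, the last factor is odd, and hence $4\|g-f\|\ge3^L$. The bounds on $\rho(n)$ follow by taking $L=2^{n-7}-1$ and by Lemma 1. ∎

The theorem does not require $g$ to be submodular. Moreover, the zero function is even and respects $f$, with error $\|f\|$. For these functions, no rounding that preserves modular pairs improves on the zero function by more than a factor $\mathrm O(n^3)$.

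A single violated square suffices to break the chain of equations above. One might therefore hope that a very weak perturbation restores a small error. The next theorem rules this out.

THEOREM 6. *There is an absolute constant $\varepsilon>0$ with the following property. Let $n\ge8$, and let $f$ be the function constructed for Theorem 5 with $L=2^{n-7}-1$. Suppose that $g$ is even and that the absolute value of its slack, averaged over the tight squares of $f$, is at most $\varepsilon$. Then*

$$\|g-f\|\ge\tfrac18\,2^{2^{n-8}}.$$

*Proof.* By the proof of Lemma 4, a tight square of $f$ either lies in a layer or belongs to a step and its port. There are $80$ squares in each layer and $16$ for each step. Hence there are at most $96\cdot2^k=3\cdot2^n$ tight squares, and the sum $\Sigma$ of the absolute slacks of $g$ on them is at most $3\varepsilon2^n$.

For $1\le j<J$, write

$$\delta_j=\tau_{j+1}(g)-c_j\tau_j(g)=\{w_{g_{j+1}}(v_{j+1})-w_{g_j}(v_{j+1})\}+\{w_{g_j}(v_{j+1})-c_jw_{g_j}(v_j)\}.$$

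The first term is the difference of the slacks of $g$ on two tight squares of the $(j+1)$-th step. The second is a linear form in $g_j$ which, by (5), vanishes whenever $g_j$ respects $h_j$. It is therefore a linear combination of the slacks of $g_j$ on the tight squares of $h_j$. The coefficients can be chosen to depend only on $c_j$ and the parity of $j$, so their absolute values are bounded by an absolute constant $C\ge1$. Different indices $j$ involve different squares, and thus $\sum_j|\delta_j|\le C\Sigma$.

Put $j_0=0$ and $d_i=\tau_{j_i+1}(g)-3^i$ for $0\le i\le L$. Each $d_i$ is odd, and $|d_i|\le4\|g-f\|$. For $i\ge1$ we have

$$d_i-3d_{i-1}=\delta_{j_i}+3\sum_{j_{i-1}<j<j_i}\delta_j.$$

With $\varepsilon=2^{-9}/(9C)$, it follows that

$$\sum_{i=1}^L|d_i-3d_{i-1}|\le3C\Sigma\le2^{n-9}\le L/2.$$

Let $N_i=|d_0|+\cdots+|d_{i-1}|$, which is at least $i$. For $1\le i\le L$,

$$L/2\ge\sum_{l=1}^i(3|d_{l-1}|-|d_l|)\ge2N_i-|d_i|.$$

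When $i\ge L/2$, this gives $|d_i|\ge N_i$, and hence $N_{i+1}\ge2N_i$. Therefore $|d_L|\ge N_L\ge2^{\lfloor L/2\rfloor}$. Since $\lfloor L/2\rfloor=2^{n-8}-1$, the theorem follows. ∎

For comparison, $2\lfloor f/2\rfloor$ has slack $-2$, $0$, or $2$ on a tight square of $f$, and $2|X|\cdot|V-X|$ has slack $4$. Thus Iwata's scheme achieves error $\mathrm O(n^2)$ with average slack at most $6$, while average slack at most $\varepsilon$ forces error $2^{\Omega(2^n)}$. Multiplying $f$ by $\Delta/2$ gives the corresponding statements for every even $\Delta$.

We next translate the error into a distance between flows. Given a directed graph on $V$ with capacities and costs, the submodular flow problem for $f$ asks for a cheapest flow $\varphi$ within the capacities whose boundary $\partial\varphi$ lies in $\mathrm B(f)$.

COROLLARY 7. *Let $f$ be as in Theorem 5, and let $g\in\mathcal F_n$ be even and respect $f$. There is a network with $n-1$ arcs, linear costs, and capacity intervals $[-U,U]$, where $U\ge\|f\|+3^L/4$, in which every optimal flow for $g$ differs from every optimal flow for $f$ by $\Omega(U/n^4)$ on some arc.*

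*Proof.* Let $\eta=\|g-f\|$ be attained at $X$, and put $U=\|f\|+\eta$. Theorem 5 gives $\eta\ge3^L/4$ and $U=\mathrm O(n^3\eta)$. Since $X\ne V$, we can choose $v_0\notin X$. Take an arc $(v,v_0)$ for each $v\ne v_0$, with unit cost $-1$ if $v\in X$ and $0$ otherwise.

The flow on $(v,v_0)$ equals $\partial\varphi(v)$. Every base of $f$ or $g$ has coordinates in $[-U,U]$, so it is the boundary of a flow within the capacities. An optimal flow thus has $\partial\varphi(X)=f(X)$ in one problem and $\partial\varphi(X)=g(X)$ in the other. The two flows differ by at least $\eta/n$ on some arc. ∎

Suppose that the algorithm of [9] uses such a function $g$ in its phase with $\Delta=2$. This phase ends with an optimal flow for $g$, since $\mathrm B(g)$ has even vertices. Each later augmentation, and the adjustment at the start of each of the two remaining phases, changes the flow on an arc by at most one. The algorithm then needs $\Omega(U/n^4)-2$ augmentations, in place of $\mathrm O(n^2\log U)$.

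## 5 Extreme Submodular Functions

The standard submodular functions on $V$ form a pointed polyhedral cone, which is a face of the cone of polymatroid rank functions. We call a nonzero member *extreme* if it spans an extreme ray. Such a ray is determined by $2^n-1$ integer equations whose coefficient vectors have norm at most $2$. As in Lemma 1, the ratio of two positive values of an extreme function is therefore a fraction with numerator and denominator at most $2^{2^n}$. Up to a constant factor in the exponent, there is no other restriction.

THEOREM 8. *Let $n\ge18$, and let $\alpha,\beta$ be positive integers at most $2^{2^{n-17}}$. There is an extreme function $g$ on $n$ elements, with two elements $z,z'$, such that $g(z')>0$ and $g(z)/g(z')=\alpha/\beta$.*

*Proof.* We let the chain perform a ternary version of the binary gcd algorithm. Start from the state $(x,y)=(\alpha,\beta)$, and repeat the following operation while both entries are positive. If an entry is divisible by $3$, divide it by $3$. Otherwise subtract the smaller entry from the larger, breaking ties arbitrarily.

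The product $xy$ is at least halved within three operations. Indeed, suppose that neither entry is divisible by $3$ and that $x\ge y$. If $x\le2y$, one subtraction suffices. If $x>2y$, one of $x-y$ and $x-2y$ is a positive multiple of $3$, so a division occurs within three operations. The number of operations is thus at most

$$3(\log_2\alpha\beta+1)\le6\cdot2^{n-17}+3\le2^{n-14}-1.$$

Let $R'=\{1',\ldots,5'\}$ be a copy of $R$. Take $k=n-12$ and

$$W=R\cup R'\cup Z,\qquad Z=\{z,z'\},\qquad P_1=\{1,1'\},\qquad P_2=\{2,2'\}.$$

Regard $\sigma$ and $r_v$ as functions of $Y\cap R$, and let $\sigma'$ be the copy of $\sigma$ on $R'$. By Lemma 3, we can assign the operations, in order, to distinct valleys. Each step then carries a state, which changes only when the Gray code passes one of these valleys. Put

$$h_0(Y)=\alpha\min\{2,|Y\cap(R+z)|\}+\beta\min\{2,|Y\cap(R'+z')|\}.$$

For $j\ge1$, let $(x,y)$ be the state of the $j$-th step. If no operation is assigned to $j$, put $h_j=x\sigma+y\sigma'$. Otherwise let $u$ and $v$ be the unprimed ports of the $j$-th and $(j+1)$-th steps, respectively. For the operation $(x,y)\mapsto(x/3,y)$, put

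$$h_j=(x/3)\,r_u+y\sigma'.$$

For the operation $(x,y)\mapsto(x-y,y)$, put

$$h_j(Y)=(x-y)\min\{1,|Y\cap\{u,v\}|\}+y\min\{3,|Y\cap\{u,3,1',2'\}|\}.\tag{6}$$

Operations on the second entry are treated symmetrically. All these functions are standard and submodular, and (A2) holds.

To check (A1), consider a step with state $(x,y)$. Its larger set carries $x\sigma+y\sigma'$. It therefore suffices that, for the function at its smaller set, the increment of the unprimed port is $x$ whenever $Y\cap R=\emptyset$, and that of the primed port is $y$ whenever $Y\cap R'=\emptyset$. This follows directly from the formulas. In (6), note that such a set $Y$ contains at most two elements of $\{u,3,1',2'\}$. Let $f$ be the resulting function (2).

Suppose that $g$ respects $f$. By (3), each step has a well-defined pair $(\bar x,\bar y)$, consisting of the widths of its unprimed and primed ports in either adjacent layer of $g$. We claim that this pair undergoes the same linear maps as the state. For layers with a division or with no operation, the frames used in (5) prove the claim. For (6), the sets

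$$\{u,3,1'\},\qquad\{u,3,2'\},\qquad\{v,3,1',2'\}$$

are frames of $\{u,v,3,1',2'\}$, all of value $x+2y$. Lemma 2 gives $w_{g_j}(1')=w_{g_j}(2')$ and $w_{g_j}(v)=w_{g_j}(u)-w_{g_j}(2')$, as claimed.

One entry of the final state is zero. If $s$ is the corresponding port of the last step, then $\emptyset$ and $\{s\}$ are both frames of $\{s\}$ for $h_J$. The same entry of $(\bar x,\bar y)$ is therefore zero, so the final pair is a multiple of the final state. All operations are invertible linear maps. Hence the pair at the first step is a multiple of $(\alpha,\beta)$.

For $h_0$, both $\{z,2\}$ and $\{1,2\}$ are frames of $R+z$. With (4), this gives $w_g(z)=w_{g_0}(1)$, and likewise $w_g(z')=w_{g_0}(1')$. We conclude that

$$\beta\,w_g(z)=\alpha\,w_g(z')\tag{7}$$

for every $g$ that respects $f$.

Finally, make $f$ standard by adding a modular function, and write the result as a sum of extreme functions. Every summand respects $f$. Since $w_f(z)=\alpha>0$, some summand $g$ has $g(z)=w_g(z)>0$. By (7), it has the required ratio. ∎

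## 6 Conclusion

Preserving modular pairs raises the worst-case error of scaling a submodular function from $\mathrm O(n^2)$ to $2^{\Theta(2^n)}$, and a small constant average slack does not help. The perturbation in [9] thus meets a real obstruction, since the equations of the degenerate faces can encode an arbitrary fraction with $\Omega(2^n)$ bits. These bounds concern the rounding of $f$; they are not lower bounds for the submodular flow problem itself. We have not determined the constant factor in the exponent of $\rho(n)$, nor the least average slack that permits a polynomial error.
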